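\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\zo}{\mathbf{0}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}

\title{Reliable Active Classification with Noisy Comparisons:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Comparison queries can cut the cost of active learning exponentially. Hopkins, Kane, Lovett, and Mahajan showed that the saving survives persistent Massart noise: every class of finite inference dimension has a query efficient learner which may abstain, but with high probability never errs. Their proof rests on Braverman and Mossel's theory of maximum likelihood sorting. We give a short proof whose only outside ingredient is Hoeffding's inequality. In place of maximum likelihood we use a league with promotion and relegation, which is analyzed by expanding one square. The new learner meets the original query and sample bounds, and its running time is polynomial rather than exponential in the inverse of the noise margin.
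\end{abstract}

\section{Introduction}
Unlabeled examples are usually far cheaper than an expert's time, and an \emph{active} learner tries to exploit this by choosing which examples to ask about. If it can only ask for labels, the freedom may be worthless even for half-planes \cite{Das}. Kane, Lovett, Moran, and Zhang \cite{KLMZ} allowed the learner to compare two examples as well, and proved an exponential saving whenever a combinatorial parameter, the \emph{inference dimension}, is finite. Their learner predicts only what follows logically from the answers it has received. This makes it reliable in the sense of Rivest and Sloan \cite{RS}, but one false answer can ruin it.

Hopkins, Kane, Lovett, and Mahajan \cite{HKLM} removed this weakness. Their main theorem keeps the saving, and keeps reliability with high probability, when each answer is only guaranteed to be correct with probability $1/2+\lambda$ and asking again does not help. The hard part of their proof is supplied by Braverman and Mossel \cite{BM}, who show that a maximum likelihood ordering puts every item near its true position, and that it can be found with few comparisons. This step is also why $1/\lambda$ appears in the exponent of the running time. Faster sorting algorithms \cite{KPSW,GLLP} do not cover the theorem, because they need $\lambda$ to exceed a fixed constant. To our knowledge no other proof has appeared.

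In this work we prove the theorem from scratch. A reliable learner can afford to throw away the points it is unsure of, so a rough estimate of rank is enough for it, and we obtain such an estimate by a perceptron-style calculation.

Sections \ref{sec:prelim}, \ref{sec:results}, and \ref{sec:tech} give the model, the statements, and the ideas together with their sources. Section \ref{sec:finite} contains the whole proof, and Section \ref{sec:avg} extends it to average inference dimension.

\subsection{Preliminaries}\label{sec:prelim}
\subsubsection{Comparison Queries}
Let $X\subseteq\R^d$, let $\Hcal$ be a class of functions $X\to\R$, and let $h^\star\in\Hcal$ be unknown. We take $\sign(t)=+1$ for $t\ge0$ and $\sign(t)=-1$ otherwise. The true answer to a \emph{label query} $x$ is $\sign(h^\star(x))$. The true answer to a \emph{comparison query} $(x,y)$, where $x\neq y$, is $\sign(h^\star(x)-h^\star(y))$. The learner draws unlabeled points from an unknown distribution $D_X$ that is \emph{continuous}, meaning that it has no atoms. All sets below are assumed measurable.

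\subsubsection{Inference Dimension}
A \emph{constraint} is a query together with a claimed answer. A set $F$ of constraints \emph{infers} $x$ if all $h\in\Hcal$ satisfying $F$ have the same sign at $x$. Enlarging $F$ preserves this property, and if every constraint in $F$ is true then the common sign is $\sign(h^\star(x))$.

\begin{definition}[Inference Dimension \cite{KLMZ,HKL}]
Call a finite set $Y\subseteq X$ \emph{redundant} if some $x\in Y$ is inferred by the true answers to all queries on $Y\setminus\{x\}$. The \emph{inference dimension} of $(X,\Hcal)$ is the least $k$ such that, for every $h^\star$, every set of $k$ points is redundant. The triple $(D_X,X,\Hcal)$ has \emph{average inference dimension} $g$ if, for every $h^\star$ and $j$, a sample of $j$ independent points fails to be redundant with probability at most $g(j)$.
\end{definition}

Our learner accesses $\Hcal$ only by testing whether $F$ infers a given point, and with which sign. For affine functions this is linear programming in $d+1$ variables. As in \cite{HKLM}, running times charge polynomial time for each test.

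\subsubsection{Noisy Learning}
Queries are answered by oracles $Q_L(x),Q_C(x,y)\in\{\pm1\}$. Under \emph{Massart noise} with parameter $\lambda\in(0,1/2]$, each answer is true with some probability that is at least $1/2+\lambda$ and may otherwise depend arbitrarily on the query. The noise is persistent: a repeated query receives the same answer. As in the analyses of \cite{HKLM,BM}, the errors belonging to different points and different unordered pairs are mutually independent. We assume nothing about the joint law of $Q_C(x,y)$ and $Q_C(y,x)$.

We use Hoeffding's inequality \cite{Hoe} in the following form. A sum of $N$ independent variables with values in $[a,b]$ falls below its mean by $t\geq 0$ or more with probability at most $\exp(-2t^2/(N(b-a)^2))$, and likewise above. The same bounds hold for $N$ uniform draws without replacement from a finite population in $[a,b]$. In particular, if $Z$ is a sum of $N$ independent $\pm1$ variables, each of mean at least $2\lambda$, then
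\begin{equation}\label{eq:tail}
\Pr[Z<\lambda N-t/\lambda]\le e^{-2t}\qquad\text{for all }t\ge0,
\end{equation}
because $(\lambda N+t/\lambda)^2\ge4Nt$. This also holds, trivially, for $N=0$.

\subsubsection{ARPU-Learning}
\begin{definition}[Almost Reliable and Probably Useful Learning \cite{HKLM}]
An \emph{ARPU-learner} with parameters $\varepsilon,\delta_r,\delta_u$ outputs a classifier $X\to\{\pm1,\bot\}$ and, for every allowed target, distribution, and pair of oracles, is
\begin{enumerate}
\item \emph{useful}: with probability at least $1-\delta_u$, the points sent to $\bot$ have $D_X$-measure less than $\varepsilon$;
\item \emph{reliable}: with probability at least $1-\delta_r$, every $x\in X$ is sent to $\sign(h^\star(x))$ or to $\bot$.
\end{enumerate}
\end{definition}
Throughout, $\varepsilon,\delta_r,\delta_u\in(0,1/2]$, and $\tilde O(f)$ hides factors polylogarithmic in $f$.

\subsection{Our Results}\label{sec:results}
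\begin{theorem}[Finite Inference Dimension]\label{thm:main}
Suppose $(X,\Hcal)$ has inference dimension $k$. Over continuous distributions and under Massart noise with parameter $\lambda$, it has an ARPU-learner that makes
\[
\tilde O\left(\frac{k}{\lambda^{10}}\,\log^2\frac1{\delta_r}\,\log\frac1{\varepsilon\delta_u}\right)
\]
queries, draws $\poly(k,\frac1\lambda,\frac1\varepsilon,\log\frac1{\delta_r},\log\frac1{\delta_u})$ unlabeled points, and runs in time $\poly(d,k,\frac1\lambda,\frac1\varepsilon,\log\frac1{\delta_r},\log\frac1{\delta_u})$.
\end{theorem}

This contains the main theorem of Hopkins et al.\ \cite[Theorem 1.4]{HKLM}. There the last factor of the query bound is the product $\log\frac1\varepsilon\log\frac1{\delta_u}$, and the running time is $\poly(d,k,\frac1{\delta_r},\frac1\varepsilon,\log\frac1{\delta_u})^{\tilde O(\lambda^{-5})}$. They ask for a better sorting algorithm in order to keep the learner efficient as $\lambda\to0$ \cite[Section 1.3.2]{HKLM}. Theorem \ref{thm:main} provides such a learner.

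One more paragraph of argument gives the distribution dependent version.

\begin{theorem}[Average Inference Dimension]\label{thm:avg}
Fix $a>0$ and let $f(d)\ge1$. Over continuous distributions of average inference dimension $g(j)\le2^{-\Omega(j^{1+a}/f(d))}$ and under Massart noise with parameter $\lambda$, the class $(X,\Hcal)$ has an ARPU-learner that makes
\[
\tilde O\left(\frac{f(d)^{1/a}}{\lambda^{10}}\,\log^{1/a}\frac1\varepsilon\,\log^2\frac1{\delta_r}\,\log\frac1{\varepsilon\delta_u}\right)
\]
queries. The sample and time bounds are those of Theorem \ref{thm:main} with $f(d)$ in place of $k$.
\end{theorem}

The query bound saves a factor of $\log\frac1\varepsilon$ over \cite[Theorem 1.6]{HKLM}. That theorem is printed with a sample bound polylogarithmic in $1/\varepsilon$, which we do not claim; its proof, like ours, draws $\Omega(1/\varepsilon)$ points. We do not revisit the lower bounds of \cite{HKLM} or its results on Tsybakov noise.

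\subsection{Techniques}\label{sec:tech}
\subsubsection{Inference Dimension}
The outer layer of the proof is inherited. From \cite{KLMZ} we take the leave-one-out argument for the coverage of a weak learner, and the repetition of that learner on the points not yet inferred. From \cite{HKLM} we take the plan of spending auxiliary points to obtain error-free constraints, and the view of a label as a comparison with a fictitious point $\zo$.

\subsubsection{Noisy Sorting}
To produce error-free constraints, \cite{HKLM} reworks the constants in the displacement theorem of \cite{BM}, computes a maximum likelihood order by the dynamic program of \cite{BM}, inserts a second sample into that order, and finds a well-separated chain by a second moment calculation. We need none of these steps. We run $O(\log k)$ levels of quicksort and discard the points whose estimated rank is close to the cut. (Bracketing a median with a random sample goes back to Floyd and Rivest \cite{FR}.) Most points survive, and the resulting buckets are in exactly the right order.

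\subsubsection{Rank Estimation}
What remains is to estimate ranks. Counting wins works when all comparisons have the same error rate (see \cite{MWR,KSY}), but it fails under Massart noise. The largest point may win only a $1/2+\lambda$ fraction of its comparisons while the median wins $3/4-\lambda/2$.

Instead we organize some reference points into a league, where points of nearly equal score play each other, much as in a Swiss-system tournament. Games between equals hardly move the scores apart. On the other hand, games across a given cut of the true order transfer score, on average, to the upper side. Hence few games cross the cut, and a typical division lies almost entirely on one side of it. A new point then finds its rank by counting the \emph{divisions} it beats in a majority vote. We never need to put the divisions in order, nor to show that the league converges.

The calculation is the standard one for the perceptron and for projected gradient descent \cite{Nov,Zin}. Updating only on near ties is analogous to updating only near the current hyperplane when learning halfspaces with Massart noise \cite{YZ,DKTZ}. Majority votes against blocks are used in \cite{BM,HKLM}, and the idea that balanced records reveal a cluster appears in \cite{HKLM}, for Tsybakov noise, under the name equitability. We have not seen these ingredients combined into a rank estimator before.

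\section{Massart Noise}
\subsection{Finite Inference Dimension}\label{sec:finite}
The learner is Algorithm \ref{alg:main}. It calls a weak learner, defined below, that turns a list $S$ of points into a set $F(S)$ of constraints. The parameters are
\begin{gather*}
T=\Big\lceil16\ln\frac1{\varepsilon\delta_u}\Big\rceil,\qquad
\delta=\frac{\delta_r}{2T},\qquad
L=C\ln\frac k{\lambda\delta},\qquad
\ell=\lceil\log_2(8k)\rceil,\\
\eta=\frac1{128(\ell+1)},\qquad
K=\Big\lceil\frac6{\lambda^2\eta}\Big\rceil,\qquad
m=\Big\lceil\frac{6KL}{\lambda^3\eta}\Big\rceil,\qquad
n=2^{\ell+4}(m+1).
\end{gather*}
Thus $m=O(\ell^2L/\lambda^5)$ and $n=O(km)$. For a large enough absolute constant $C$ we have
\begin{equation}\label{eq:params}
\delta\le1/8,\qquad K^2\le m,\qquad L\le m\eta^2,\qquad n^3e^{-2L}\le\delta.
\end{equation}

\begin{algorithm}[H]
$F\leftarrow\emptyset$\;
\For{$t=1,\dots,T$}{
Draw $\lceil2n/\varepsilon\rceil$ points from $D_X$\;
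\If{at least $n-1$ of them are not inferred by $F$}{
Let $S$ list the first $n-1$ such points, and set $F\leftarrow F\cup F(S)$\;
}
}
Return the classifier that gives each point inferred by $F$ its inferred sign (say $+1$ if $F$ is unsatisfiable), and every other point $\bot$\;
\caption{ARPU-learning under Massart noise}\label{alg:main}
\end{algorithm}

\medskip\noindent The analysis has three steps.

\paragraph{Step 1:} A league on $m$ reference points estimates the rank of any other point to within $\eta$.
\paragraph{Step 2:} Repeated splitting by estimated rank puts most of a sample into small, correctly ordered buckets.
\paragraph{Step 3:} The buckets infer a constant fraction of the remaining space, so $T$ iterations suffice.

\bigskip\noindent The first two steps do not involve $\Hcal$, and we carry them out in the following setting.

\begin{definition}[Noisy Order]
A \emph{noisy order} is a finite totally ordered set $(V,\prec)$ with a random skew-symmetric matrix $A$ indexed by $V$, whose entries $A(x,y)$ for $x\succ y$ are independent, equal to $\pm1$, and of mean at least $2\lambda$. For $I,J,B\subseteq V$ we write
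\[
A(I,J)=\sum_{x\in I,\,y\in J}A(x,y),\qquad r_B(x)=\frac{|\{z\in B:z\prec x\}|}{|B|}.
\]
An algorithm may read entries of $A$, but does not see $\prec$.
\end{definition}

The \emph{league} on a set $R\subseteq V$ of size $m$ lasts $K^2$ seasons. Each $z\in R$ has a score $s_z\in[0,K]$, initially $0$. In each season, $R$ is partitioned into at most $K$ nonempty \emph{divisions}, according to which of $[0,1),[1,2),\dots,[K-1,K]$ contains the score. Every point $z$ then adds
\[
\Delta_z=A(z,G)/|G|
\]
to its score, where $G$ is its division, and the result is clipped to $[0,K]$. The same matrix $A$ is used in every season. Let $\Gcal$ be the list of the divisions of all seasons, with repetitions, so that $|\Gcal|\le K^3$. Our first lemma holds for every outcome of $A$.

\begin{lemma}[League]\label{lem:league}
For every $U\subseteq R$,
\[
\sum_{G\in\Gcal}\frac{A(G\cap U,G\setminus U)}{|G|}\le\frac32mK.
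\]
\end{lemma}
\begin{proof}
Let $u\in\R^R$ equal $K$ on $U$ and $0$ elsewhere, and consider one season. By skew-symmetry, $\Delta$ sums to zero on each division $G$, and to $A(G\cap U,G\setminus U)/|G|$ on $G\cap U$. The scores in a division are within $1/2$ of a common value and $|\Delta_z|\le1$, so $\langle\Delta,s\rangle\le m/2$ and $\|\Delta\|^2\le m$. Clipping does not increase the distance to $u$. The new scores $s'$ therefore satisfy
\begin{align*}
\|s'-u\|^2-\|s-u\|^2&\le2\langle\Delta,s\rangle+\|\Delta\|^2-2\langle\Delta,u\rangle\\
&\le2m-2K\sum_G\frac{A(G\cap U,G\setminus U)}{|G|},
\end{align*}
where $G$ runs over the divisions of this season. Summed over all $K^2$ seasons, the left side is at least $-\|u\|^2\ge-mK^2$. Rearranging gives the claim.
\end{proof}

For $x\notin R$, we estimate $r_R(x)$ by the total size of the divisions that $x$ beats:
\[
\hat r(x)=\frac1{mK^2}\sum_{G\in\Gcal:\ A(x,G)>0}|G|.
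\]

\begin{lemma}[Rank Estimation]\label{lem:rank}
For fixed $R$ and $x\in V\setminus R$, we have $|\hat r(x)-r_R(x)|\le\eta$ with probability at least $1-4m^2e^{-2L}$.
\end{lemma}
\begin{proof}
For $G\subseteq R$, let $G^+$ and $G^-$ be its parts above and below $x$. By \eqref{eq:tail} and a union bound, except with probability $\sum_{j\ge1}m^je^{-2Lj}\le2me^{-2L}$, \emph{every} nonempty $G\subseteq R$ satisfies
\begin{equation}\label{eq:cut}
A(G^+,G^-)\ge\lambda|G^+||G^-|-L|G|/\lambda.
\end{equation}
The list $\Gcal$ is independent of the entries involving $x$. So by \eqref{eq:tail} again, except with probability $2K^3e^{-2L}$, every $G\in\Gcal$ satisfies
\begin{equation}\label{eq:vote}
A(G^+,x)\ge\lambda|G^+|-L/\lambda,\qquad A(x,G^-)\ge\lambda|G^-|-L/\lambda.
\end{equation}
By \eqref{eq:params} the two failure probabilities total at most $4m^2e^{-2L}$. Assume that neither failure occurs.

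Put $e(G)=|G^+|$ if $A(x,G)>0$, and $e(G)=|G^-|$ otherwise. Each season partitions $R$, so $\sum_{G\in\Gcal}|G^-|=mK^2r_R(x)$, and hence
\[
|\hat r(x)-r_R(x)|\le\frac1{mK^2}\sum_{G\in\Gcal}e(G).
\]
If $A(x,G)>0$, then $A(G^+,x)<A(x,G^-)\le|G^-|$, and \eqref{eq:vote} gives $\lambda|G^+|\le|G^-|+L/\lambda$. If $A(x,G)\le0$, we similarly get $\lambda|G^-|\le|G^+|+L/\lambda$. Since $\lambda\le1$, in both cases
\[
\lambda\,e(G)\le\min(|G^+|,|G^-|)+\frac L\lambda
\le\frac{2|G^+||G^-|}{|G|}+\frac L\lambda
\le\frac2\lambda\cdot\frac{A(G^+,G^-)}{|G|}+\frac{3L}{\lambda^2},
\]
where the last step is \eqref{eq:cut}. Sum over $\Gcal$ and apply Lemma \ref{lem:league} with $U=R^+$:
\[
|\hat r(x)-r_R(x)|\le\frac3{\lambda^2K}+\frac{3KL}{\lambda^3m}\le\eta.\qedhere
\]
\end{proof}

We turn to Step 2. To \emph{split} a list $B$ at a value $c$, run the league on its first $m$ points $R$ and form the sublists
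\[
B_{\mathrm{low}}=(x\in B\setminus R:\hat r(x)<c-4\eta),\qquad
B_{\mathrm{high}}=(x\in B\setminus R:\hat r(x)>c+4\eta).
\]
The other points, including $R$, are discarded. If $|B|<m$, we discard all of $B$ and both sublists are empty.

Now let $V=S\cup\{\zo\}$, where $S$ is a list and $\zo$ is one additional element. Split $S$ at $c=\hat r(\zo)$, computed from the league of this first split. Then, $\ell$ times over, split every current list at $c=1/2$. We call the resulting $2^{\ell+1}$ lists \emph{buckets}, and arrange them from left to right by putting $B_{\mathrm{low}}$ to the left of $B_{\mathrm{high}}$ in every split.

\begin{observation}[Stability]\label{obs:stable}
If $x$ ends in a bucket, then running the procedure on the list $S\setminus x$, with the same $A$, gives the same buckets with $x$ removed.
\end{observation}
Indeed, such an $x$ is never among the first $m$ points of a list being split, so deleting it changes no league and no other point's estimate.

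\begin{lemma}[Buckets]\label{lem:buckets}
Suppose $S$ has at most $n$ points and is listed in uniformly random order, independently of $A$. With probability at least $1-\delta$:
\begin{enumerate}
\item points in different buckets are ordered by $\prec$ as their buckets are, with the left $2^\ell$ buckets below $\zo$ and the right $2^\ell$ above it;
\item every bucket has at most $n/(8k)$ points;
\item at most $n/4$ points are discarded.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix one split, and condition on the reference sets of its ancestors and on all entries of $A$ involving those reference points. This determines its input $B$ as a set, and reveals no entry within $B$. Permuting the points of $B$ among their positions in $S$ changes nothing we conditioned on, so $B$ is still listed uniformly at random. If $|B|\ge m$, its reference set $R$ is thus a uniform $m$-subset, and for each fixed $x$ Hoeffding's inequality gives $|r_R(x)-r_B(x)|\le\eta$ except with probability $2e^{-2m\eta^2}\le2e^{-2L}$.

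Combine this with Lemma \ref{lem:rank} and take a union bound over splits and points. Except with probability $2^{\ell+1}(n+1)(4m^2+2)e^{-2L}\le n^3e^{-2L}\le\delta$, every split with $|B|\ge m$ satisfies
\[
|\hat r(x)-r_B(x)|\le2\eta
\]
for all $x\in B\setminus R$, and the first split also satisfies it for $x=\zo$.

Assume this event. Let $c^*=r_B(\zo)$ in the first split and $c^*=1/2$ in the others, so that $\hat r(x)-c$ is within $4\eta$ of $r_B(x)-c^*$. Then $r_B<c^*$ on $B_{\mathrm{low}}$ and $r_B>c^*$ on $B_{\mathrm{high}}$, which proves the first claim. When $c^*=1/2$, each sublist has at most $\lceil|B|/2\rceil$ points. As $2^\ell$ divides $n$, each bucket has at most $n/2^\ell\le n/(8k)$ points. Finally, a discarded point outside $R$ has $|r_B(x)-c^*|\le8\eta$. So a split discards at most $16\eta|B|+1+m$ points, which is also true if $|B|<m$. Lists on the same level are disjoint, so the total is at most
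\[
16\eta(\ell+1)n+2^{\ell+1}(m+1)=n/8+n/8.\qedhere
\]
\end{proof}

We can now define the weak learner. Let $S$ be a list of distinct points of $X$, and let $<$ be the lexicographic order on $\R^d$. Order $S$ by the value of $h^\star$, breaking ties by $<$, and insert a fictitious point $\zo$ between the points of label $-1$ and those of label $+1$. Set
\[
A(x,\zo)=Q_L(x),\qquad A(x,y)=Q_C(x,y)\quad\text{for }x>y,
\]
and extend by skew-symmetry. When $x>y$, we have $x\succ y$ exactly if $h^\star(x)\ge h^\star(y)$, so this is a noisy order. Compute its buckets and record the constraints they indicate: the label of every point in a bucket, and the answer to every comparison $(x,y)$ with $x>y$ in different buckets. Then make a second run with $<$ reversed. Let $F(S)$ be the set of constraints recorded in the two runs. The second run is needed only because $h^\star$ may have ties, in which case the answer to $(x,y)$ need not determine the answer to $(y,x)$.

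\begin{lemma}[Weak Learner]\label{lem:weak}
Let $\mu$ be a continuous distribution on $X$ and let $S\sim\mu^{n-1}$.
\begin{enumerate}
\item With probability at least $1-2\delta$, every constraint in $F(S)$ is true.
\item Suppose that, with probability at least $3/4$, every $k$-subset of a sample from $\mu^n$ is redundant. Then the points inferred by $F(S)$ have expected $\mu$-measure at least $1/8$.
\end{enumerate}
\end{lemma}
\begin{proof}
The points of an i.i.d.\ sample from $\mu$ are almost surely distinct. Given the set of points, their listing is uniform and independent of the oracles. So Lemma \ref{lem:buckets} applies to each run, which proves the first part.

For the second part, draw $S'=(x_1,\dots,x_n)\sim\mu^n$. With probability at least $3/4-2\delta\ge1/2$, all its $k$-subsets are redundant and both runs on $S'$ satisfy the conclusions of Lemma \ref{lem:buckets}. Assume this. At least $n/2$ points survive both runs. Call such a point $x$ \emph{bad} if $F(S'\setminus x)$ does not infer it.

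Suppose that more than $n/4$ points are bad. The two buckets containing a bad point hold at most $n/(4k)$ points together. We can therefore greedily choose a set $Y$ of $k$ bad points, no two of which share a bucket in either run. By Observation \ref{obs:stable}, for every $x\in Y$ the set $F(S'\setminus x)$ contains the true answer to every query on $Y\setminus\{x\}$. But $Y$ is redundant, so one of its points is not bad, a contradiction.

Hence, with probability at least $1/2$, there are at least $n/4$ indices $i$ for which $F(S'\setminus x_i)$ infers $x_i$. Each pair $(S'\setminus x_i,x_i)$ has law $\mu^{n-1}\times\mu$, so the expected measure in question equals
\[
\frac1n\sum_{i=1}^n\Pr[F(S'\setminus x_i)\text{ infers }x_i]\ge\frac18.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $W_t$ be the set of points not inferred after $t$ iterations of Algorithm \ref{alg:main}, and let $w_t=D_X(W_t)$. Condition on these iterations and on the event that the next one calls the weak learner. Its input has law $\mu^{n-1}$ for the continuous distribution $\mu=D_X(\,\cdot\mid W_t)$. Almost surely none of these points has been seen before, so their noise is independent of the past and Lemma \ref{lem:weak} applies.

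By the first part of that lemma, all recorded constraints are true with probability at least $1-2\delta T=1-\delta_r$. In that case the output errs nowhere on $X$, so the learner is reliable.

The hypothesis of the second part holds because every set of $k$ points is redundant. If $w_t\ge\varepsilon$, the expected number of draws needed to find $n-1$ points of $W_t$ is at most $n/\varepsilon$. By Markov's inequality the weak learner is then called with probability at least $1/2$, and so the conditional expectation of $w_{t+1}$ is at most $\frac{15}{16}w_t$. Let $z_t=w_t$ if $w_t\ge\varepsilon$, and $z_t=0$ otherwise. Since $w_t$ never increases, $\E[z_{t+1}]\le\frac{15}{16}\E[z_t]$. The learner is therefore useful:
\[
\Pr[w_T\ge\varepsilon]\le\E[z_T]/\varepsilon\le e^{-T/16}/\varepsilon\le\delta_u.
\]

\paragraph{Query Complexity:} A split of $B$ reads only entries involving its reference points, at most $m|B|$ in all. The number of queries is thus always at most
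\[
q=2(\ell+1)mnT=O\left(\frac{k\,\ell^5L^2\,T}{\lambda^{10}}\right)
=\tilde O\left(\frac k{\lambda^{10}}\log^2\frac1{\delta_r}\log\frac1{\varepsilon\delta_u}\right).
\]

\paragraph{Sample Complexity:} The learner draws $T\lceil2n/\varepsilon\rceil=O(k\ell^2LT/(\lambda^5\varepsilon))$ points.

\paragraph{Time Complexity:} Each entry read in a split is used $O(1)$ times per season, so the leagues and estimates take $O(K^2q)$ arithmetic operations. It remains to orient each comparison lexicographically, write down $O(n^2T)$ constraints, and run one inference test per point drawn. All of this is polynomial in the stated parameters.
\end{proof}

\subsection{Average Inference Dimension}\label{sec:avg}
Inference dimension entered the proof only through the hypothesis in the second part of Lemma \ref{lem:weak}, and only when $w_t\ge\varepsilon$. It suffices to choose $k$ so that this hypothesis still holds.

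\begin{proof}[Proof of Theorem \ref{thm:avg}]
Let $\mu=D_X(\,\cdot\mid W)$ with $D_X(W)\ge\varepsilon$. Then $\mu^k\le\varepsilon^{-k}D_X^k$, so a sample from $\mu^n$ has a non-redundant $k$-subset with probability at most $(n/\varepsilon)^kg(k)$. This is at most $1/4$ once $k^a$ exceeds a large enough constant times $f(d)\log(n/\varepsilon)$. Since $\log n=O(\log(k/\lambda)+\log\log(1/\delta))$, we may take
\[
k=O\left(\left(f(d)\log\frac{f(d)\log(1/\delta)}{\lambda\varepsilon}\right)^{1/a}\right).
\]
With this $k$, the proof of Theorem \ref{thm:main} applies unchanged and gives the stated bounds.
\end{proof}

\end{document}
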